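\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}
\title{Diagonal Riccati Stability and a Sum of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Aleksandrov and Mason characterised the pairs of real square matrices $A, B$
that are diagonally Riccati stable. We give a short, direct proof of their
theorem which invokes no separation or duality theorem. The diagonal entries of
a solution are read off, as exponentials, at a minimum point of one explicit
function on the positive semi-definite cone.
\end{abstract}

\section{Introduction and Preliminaries}

A pair $A, B \in \mathbb{R}^{n \times n}$ is called \emph{diagonally Riccati
stable} if the inequality
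\begin{equation}
\label{eq:Ricc}
R := A^TP + PA + Q + PBQ^{-1}B^TP \prec 0
\end{equation}
holds for some \emph{diagonal} $P \succ 0$, $Q \succ 0$. Here $\succ$ and
$\succeq$ are the definite and semi-definite orderings of symmetric matrices.
Such $P, Q$ supply a diagonal Lyapunov--Krasovskii functional for
$\dot x(t) = Ax(t) + Bx(t-\tau)$, whatever the delay $\tau \geq 0$. The
corresponding question for general $P, Q$ was raised in \cite{VERR}; see
\cite{HUM} for a recent answer.

The diagonally Riccati stable pairs were characterised by Aleksandrov and Mason
\cite[Theorem 2.1]{AM}, in analogy with the theorem of Barker, Berman and
Plemmons on the Lyapunov inequality \cite{BBP} (see also \cite{SMK}). The proof
in \cite{AM} separates two cones of matrices by a hyperplane, and the further
characterisations in \cite{AMV} are deduced from that result. One could instead
appeal to a theorem of the alternative for cones, of the kind found in
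\cite{BBI, CHS}, but this only moves the existence argument into the theorem
quoted.

Our purpose is to give a simpler proof that relies on no such result. The idea
of obtaining positive multipliers by minimising a sum of exponentials is
borrowed. It appears in the proof of Gordan's theorem in
\cite[Section 2.2]{BL}, and in Rogers' construction of martingale measures
\cite{ROG}. Here we minimise over the positive semi-definite cone and subtract
the trace, so that a single derivative yields the strict inequality
\eqref{eq:Ricc}. We know of no earlier proof of the Aleksandrov--Mason theorem
along these lines.

Our notation is as follows. The real symmetric $m \times m$ matrices form the
space $Sym(m, \mathbb{R})$, the vector of diagonal entries of $M$ is
$\diag(M)$, and $\|\cdot\|$ is the Euclidean norm. For vectors, $v \geq w$ and
$v \gg w$ mean that $v_i \geq w_i$ and $v_i > w_i$, respectively, for every $i$.

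Two elementary facts about a matrix $H \succeq 0$ will be used. First, $H$ is a
sum of matrices of the form $zz^T$. Second, $|h_{ij}| \leq \trace(H)$ for all
$i, j$, so a closed set of positive semi-definite matrices with bounded trace
is compact.

\section{Diagonal Solutions by Minimisation}
\label{sec:main}

\begin{theorem}[Aleksandrov and Mason \cite{AM}]
\label{thm:main}
For any $A, B \in \mathbb{R}^{n \times n}$, statements (i) and (ii) below are
equivalent.
\begin{itemize}
\item[(i)] The pair $A, B$ is diagonally Riccati stable.
\item[(ii)] Some diagonal entry of $AH_{11} + BH_{12}^T$ is negative whenever
$$
H = \begin{pmatrix} H_{11} & H_{12} \\ H_{12}^T & H_{22} \end{pmatrix}
\in Sym(2n, \mathbb{R}),
$$
with $n \times n$ blocks, satisfies $H \succeq 0$, $H \neq 0$ and
$\diag(H_{11}) \geq \diag(H_{22})$.
\end{itemize}
\end{theorem}

\noindent\textbf{Proof:}
Define a linear map $\ell : Sym(2n, \mathbb{R}) \to \mathbb{R}^{2n}$ by
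$$
\ell(H) = \begin{pmatrix}
2\diag(AH_{11} + BH_{12}^T) \\ \diag(H_{11} - H_{22})
\end{pmatrix}.
$$
Then (ii) says exactly that $\min_i \ell_i(H) < 0$ for every non-zero
$H \succeq 0$.

Identify a pair of diagonal matrices $P \succ 0$, $Q \succ 0$ with the vector
$d = (\diag(P), \diag(Q)) \gg 0$ in $\mathbb{R}^{2n}$. For a column vector
$z = (x, y)$ with $x, y \in \mathbb{R}^n$, put $w = y - Q^{-1}B^TPx$.
Completing the square gives
\begin{equation}
\label{eq:square}
d^T\ell(zz^T) = 2x^TP(Ax + By) + x^TQx - y^TQy = x^TRx - w^TQw.
\end{equation}

\emph{$(i) \Rightarrow (ii)$}: If $R \prec 0$, then \eqref{eq:square} is
negative for every $z \neq 0$. A non-zero $H \succeq 0$ is a sum of such
matrices $zz^T$, so $d^T\ell(H) < 0$ and some $\ell_i(H)$ is negative.

\emph{$(ii) \Rightarrow (i)$}: The continuous function $\min_i \ell_i$ is
negative on the compact set $\{H \succeq 0 \mid \trace(H) = 1\}$, so it is at
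most $-\delta$ there for some $\delta > 0$. By homogeneity, every $H \succeq 0$
satisfies
\begin{equation}
\label{eq:F}
F(H) := \sum_{i=1}^{2n} e^{-\ell_i(H)} - \trace(H)
\;\geq\; e^{\delta \trace(H)} - \trace(H).
\end{equation}
The right hand side tends to $+\infty$ with $\trace(H)$, so $F$ attains its
minimum over the cone $\{H \succeq 0\}$ at some $H_*$. Define $d \gg 0$, and
with it $P$ and $Q$, by
\begin{equation}
\label{eq:d}
d_i = e^{-\ell_i(H_*)}, \qquad 1 \leq i \leq 2n.
\end{equation}
For any $z \in \mathbb{R}^{2n}$, the matrix $H_* + tzz^T$ lies in the cone for
all $t \geq 0$. Hence
\begin{equation}
\label{eq:der}
0 \leq \frac{\partial}{\partial t} F(H_* + tzz^T) \Big|_{t=0}
= -d^T\ell(zz^T) - \|z\|^2.
\end{equation}
Given $x \in \mathbb{R}^n$, take $y = Q^{-1}B^TPx$, so that $w = 0$. Then
\eqref{eq:square} and \eqref{eq:der} give $x^TRx \leq -\|z\|^2 \leq -\|x\|^2$.
Thus $R \preceq -I \prec 0$. \hfill $\Box$

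\vspace{5mm}

\noindent\textbf{Comment:}
The proof of $(ii) \Rightarrow (i)$ in \cite{AM} is by contraposition. It
applies a separation theorem, uses the self-duality of the positive
semi-definite cone to show that the separating matrix lies in that cone, and
then recovers the two sign conditions in (ii) by separate scaling arguments in
$Q$ and $P$. All of these steps, including the proof of the separation theorem,
are replaced here by \eqref{eq:F}--\eqref{eq:der}. No limiting or perturbation
argument is needed to make an inequality strict: the exponentials give
$P \succ 0$ and $Q \succ 0$, and the trace term gives $R \prec 0$. The identity
\eqref{eq:square} is the usual calculation behind the Schur complement, and our
proof of $(i) \Rightarrow (ii)$ is that of \cite{AM} written in terms of rank
one matrices.

\section{The Constructed Solution - A Closer Look}

The proof of Theorem \ref{thm:main} does not depend on this section, which
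identifies the solution that it produces. By \eqref{eq:der}, that solution lies
in the set
$$
\mathcal{D} = \{c \in \mathbb{R}^{2n} \mid c \gg 0, \;
c^T\ell(zz^T) \leq -\|z\|^2 \mbox{ for all } z \in \mathbb{R}^{2n}\}.
$$
The next result is an instance of the familiar duality between exponentials and
entropy \cite{BL}.

\begin{proposition}
Suppose that $A, B \in \mathbb{R}^{n \times n}$ form a diagonally Riccati
stable pair. Then the vector $d$ in \eqref{eq:d} is the unique minimiser of
$$
E(c) = \sum_{i=1}^{2n} (c_i \log c_i - c_i)
$$
over $\mathcal{D}$. In particular, $P$ and $Q$ do not depend on which minimum
point $H_*$ of $F$ is chosen.
\end{proposition}

\noindent\textbf{Proof:}
The function $t \mapsto F(tH_*)$, $t > 0$, has a minimum at $t = 1$.
Differentiating gives $d^T\ell(H_*) = -\trace(H_*)$. Now let
$c \in \mathcal{D}$, $c \neq d$. Writing $H_*$ as a sum of matrices $zz^T$
gives $c^T\ell(H_*) \leq -\trace(H_*)$. As $E$ is strictly convex and
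$\nabla E(d) = -\ell(H_*)$ by \eqref{eq:d}, we obtain
$$
E(c) - E(d) > -(c - d)^T\ell(H_*) \geq 0,
$$
as required. \hfill $\Box$

\section{Concluding Remarks}

The Aleksandrov--Mason theorem follows, for arbitrary real $n \times n$
matrices $A, B$, from completing a square, compactness and one derivative in a
single variable. The steps \eqref{eq:F}--\eqref{eq:der} use only that $\ell$ is
linear and has a negative component at each non-zero $H \succeq 0$. For
example, take $\ell(H) = 2\diag(AH)$ on $Sym(n, \mathbb{R})$ and
$d = \diag(P)$, so that $d^T\ell(xx^T) = x^T(A^TP + PA)x$. The same lines then
prove the theorem of \cite{BBP}: some diagonal $P \succ 0$ satisfies
$A^TP + PA \prec 0$ if and only if $AH$ has a negative diagonal entry for every
non-zero $H \succeq 0$.

\end{document}
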